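# Permutations Forget More Than Rotations: The Worst Case of Permuted Regression Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation benchmarks for continual learning are often analyzed by replacing the random permutation with a random rotation. For two linear regression tasks, the worst-case forgetting under rotations is known exactly, and in highly overparameterized models it peaks at intermediate task similarity. We ask what the worst case is for the permutations themselves. Let $\alpha$ be the fraction of permuted features and let $\beta=1-d/p$, where $d$ is the rank of the data and $p$ is the dimension. For $\beta\le7/8$, the worst case is $2\alpha(1-\beta)+O(p^{-1/2})$. As $\beta\to1$, the intermediate peak disappears: the worst case reaches $1/16$ at $\alpha=1/2$ and stays there. Centering each example restores the peak. For centered data we determine the limiting worst case at every $(\alpha,\beta)$. It strictly exceeds the rotation formula whenever $0<\alpha,\beta<1$. At $\beta=1$ and $0<\alpha<1$, the two agree exactly when $\alpha(1-\alpha)\ge1/5$.

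## 1 Introduction

A model trained on one task and then on another tends to lose accuracy on the first. A standard test for this *catastrophic forgetting* builds the second task by shuffling the input features of the first while keeping the labels. Shuffling only some of the features makes the tasks more similar (Kirkpatrick et al., 2017).

One line of theory models the shuffle by a random orthogonal matrix (Goldfarb & Hand, 2023; 2025). Its sharpest result is due to Goldfarb et al. (2024). They rotate a random subspace of an arbitrary first task and compute the worst-case expected forgetting exactly. Under extreme overparameterization the answer is $\alpha^2(1-\alpha)^2$, where $\alpha$ is the fraction of rotated dimensions. Thus intermediately similar tasks are the hardest, and completely dissimilar tasks are harmless.

We ask whether this worst case is also the worst case of the benchmark being modeled. Under rotations, symmetry makes all row spaces of a given dimension equivalent, so the difficulty lies in computing an expectation. Under permutations, the position of the row space relative to the coordinate axes matters. One must then also solve an extremal problem over all subspaces.

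Our main result solves this problem for all centered data, and for arbitrary data over most of the parameter range. Table 1 gives an informal illustration.

| | $\alpha=0.1$ | $0.2$ | $0.4$ | $0.5$ | $0.8$ | $1$ |
|---|---|---|---|---|---|---|
| Rotations | .0081 | .0256 | .0576 | .0625 | .0256 | 0 |
| Permutations, centered data | .0142 | .0280 | .0576 | .0625 | .0280 | 0 |
| Permutations, arbitrary data | .0142–.0149 | .0280–.0297 | .0576 | .0625 | .0625 | .0625 |

*Table 1: Limiting worst-case forgetting under extreme overparameterization. The two ranges are proved bounds.*

Our contributions are as follows.

- For arbitrary data with $p\le8d$, we show that the worst case is $2\alpha(1-\beta)$ up to a vanishing error. Under extreme overparameterization, we show that completely dissimilar tasks are as hard as any others.
- For centered data, we find the limiting worst case at every level of similarity and overparameterization, and we construct tasks that approach it.
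- We give a formula for the forgetting of each individual whitened, centered task. It recovers the rotation formula for incoherent data.

## 2 Analysis

### 2.1 Data Model and Assumptions

The first task is $(X,y)$, where $X\in\mathbb R^{n\times p}$ is any matrix of rank $d$. The second task is $(X\Pi,y)$. To draw the permutation matrix $\Pi$, choose a uniformly random *window* $S\subseteq[p]$ of size $m\ge1$ and permute its coordinates uniformly. This is the operator of Goldfarb et al. (2024) with both Haar orthogonal factors replaced by uniform permutations.

**Assumption 1 (Realizability).** We have $y=Xw^\star\ne0$ for some $w^\star\in\mathbb R^p$.

We call the data *centered* if $X\mathbf 1=0$, that is, if the features of each example sum to zero. Throughout,
$$\alpha=\tfrac mp,\quad \gamma=\tfrac dp,\quad\beta=1-\gamma,\quad\rho=1-\alpha,\quad t=1-2\alpha,\quad q=\alpha\rho .$$
As in the rotation model, $\alpha$ measures dissimilarity and $\beta$ measures overparameterization. In limit statements, these letters denote the limiting values.

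### 2.2 The Learning Scheme and its Dynamics

We start at zero and run gradient descent to convergence on each squared loss in turn. Each stage projects the current iterate onto the solution set of the task (see, e.g., Evron et al., 2022). With $P=X^+X$, the iterates are
$$w^{(1)}=Pw^\star,\qquad w^{(2)}=w^{(1)}+\Pi^\top P(I-\Pi)w^{(1)}.$$

**Definition 2 (Forgetting).** The forgetting is $\|Xw^{(2)}-y\|^2$.

Put $w=w^{(1)}/\|w^{(1)}\|$. Since $X=XP$,
$$\frac{\mathbb E\|Xw^{(2)}-y\|^2}{\|X\|^2\|w^{(1)}\|^2}\le F(P,w):=\mathbb E\big\|P\Pi^\top P(I-\Pi)w\big\|^2,$$
with equality for *whitened* data, whose nonzero singular values coincide. This reduction and normalization are those of Goldfarb et al. (2024).

The worst case over first tasks is therefore
$$W=\max\{F(P,w):\ P\text{ an orthogonal projection of rank }d,\ Pw=w,\ \|w\|=1\}.$$
Let $W_0$ be the same maximum restricted to centered data, $P\mathbf 1=0$. For rotations, Goldfarb et al. prove that the corresponding quantity is $W_{\rm rot}+O(1/p)$ regardless of the labels, where
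$$W_{\rm rot}=q^2+\alpha\gamma(2-11\alpha+16\alpha^2-6\alpha^3)-\alpha\gamma^2(6-30\alpha+32\alpha^2-10\alpha^3)+\alpha\gamma^3(6-20\alpha+18\alpha^2-5\alpha^3).$$

### 2.3 Key Result: The Worst Case under Permutations

We first allow arbitrary data. Define
$$\Psi(\alpha)=\begin{cases}4\alpha/27,&0\le\alpha\le1/3,\\ \alpha^2(1-\alpha)^2,&1/3\le\alpha\le1/2,\\ 1/16,&1/2\le\alpha\le1.\end{cases}$$

**Theorem 3 (Arbitrary data).** The following hold, with absolute implied constants.

(a) If $\beta\le7/8$, then $W=2\alpha(1-\beta)+O(p^{-1/2})$.

(b) For all $m$ and $d$, we have $2\alpha\gamma-O(1/p)\le W\le2\alpha\gamma+\Psi(\alpha)+O(p^{-1/2})$.

(c) If $d/p\to0$ and $m/p\to\alpha\ge1/3$, then $W\to\Psi(\alpha)$.

For centered data we obtain the whole picture. Define
$$A=\alpha(\rho^2+\gamma^2)-\gamma(2+2\alpha-3\alpha^2),\qquad c(z)=\rho^2+\alpha\gamma-\rho tz,$$
$$f(\ell)=2\gamma+(1-\ell)\big[A+\rho t\ell\,(t(1-\ell)-3\gamma)\big],$$
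$$\Phi(\ell,z)=f(\ell)+\min\{\beta z,\gamma(1-z)\}\,(c(z)-\ell).$$

**Theorem 4 (Centered data).** Let $p>d\to\infty$, with $m/p\to\alpha\in[0,1]$ and $1-d/p\to\beta\in[0,1]$. Then
$$W_0\longrightarrow\alpha\Phi^*,\qquad\text{where }\ \Phi^*=\max_{\ell,z\in[0,1]}\Phi(\ell,z).$$
For $\beta\le7/8$, this limit equals $2\alpha(1-\beta)$.

Theorem 3 is proved in Appendix B and Theorem 4 in Appendix D.

**Proof sketch.** We first average over the permutation of a fixed window (Lemma 8). The result depends on the diagonal entries $\ell_i=P_{ii}$, the *leverage scores* of the features. It is bounded by a polynomial in a single positive contraction, and scalar inequalities then give Theorem 3.

For Theorem 4, we also average over the window and discard a sum of squares. A moment inequality (Lemma 9) reduces what remains to two numbers. The first, $\ell$, is the leverage of the features that carry the solution. The second, $z$, is the only leverage other than $0$ or $1$ among the remaining features. An explicit construction makes every discarded term negligible.

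#### 2.3.1 Extremal cases

**Highly overparameterized regime ($\beta=1$).** Theorem 4 gives
$$W_0\to\max_{\ell\in[0,1]}\big\{q^2(1-\ell)+q(1-4q)\,\ell(1-\ell)^2\big\}.$$
The expression in braces exceeds $W_{\rm rot}=q^2$ by $q\ell[(1-4q)(1-\ell)^2-q]$. Hence, for $0<\alpha<1$, the rotation formula is the true worst case for centered data exactly when $q\ge1/5$, that is, when
$$\frac{5-\sqrt5}{10}\le\alpha\le\frac{5+\sqrt5}{10}.$$
As $q\to0$, the worst case behaves like $4q/27$ rather than $q^2$, so the ratio between the two models is unbounded. Without centering, Theorem 3(c) replaces the descending half of the curve by a plateau.

**Interpolation threshold ($\beta=0$).** Both models give $2\alpha$.

**Minimal similarity ($\alpha=1$).** Here $f(\ell)=2\gamma-\beta\gamma(1-\ell)$ and $c\equiv\gamma$, so $W_0\to2\gamma$ for every $\beta$. Rotations give $2\gamma-\beta^2\gamma$. Thus, on fully permuted tasks, overparameterization removes forgetting for all centered data. Without centering, the worst case tends to $1/16$ as $\gamma\to0$.

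#### 2.3.2 The entire interplay, task by task

Theorem 4 rests on a formula for individual tasks. Let $Q=I-P$, $L=\operatorname{diag}(\ell_1,\dots,\ell_p)$ and $\mu_r=p^{-1/2}\sum_i\ell_i^rw_i$. Define
$$G(\ell)=f(\ell)+\frac1p\sum_j\ell_j(1-\ell_j)\big(c(\ell_j)-\ell\big),$$
$$\Delta=\|QLw\|^2+\sum_{i<j}P_{ij}^2\,\|Q(w_je_i+w_ie_j)\|^2,$$
$$R=2a_1\mu_1(\mu_1-\mu_2)-2a_0\mu_1^2,\qquad a_0=1-q\gamma(1-\rho/2),\quad a_1=\rho(1+\rho t).$$

**Proposition 5.** Fix $\alpha_0>0$. Uniformly over $\alpha\ge\alpha_0$ and all centered tasks,
$$F(P,w)=\alpha\sum_iw_i^2G(\ell_i)+\alpha R-q^2\Delta+O(p^{-1/2}).$$

**Corollary 6.** We have the identity $W_{\rm rot}=\alpha\Phi(\gamma,\gamma)-q^2\beta^2\gamma$. For centered tasks with $\alpha\ge\alpha_0$ and $\max_{i,j}|P_{ij}-\gamma\delta_{ij}|\to0$ as $p\to\infty$, we have $F(P,w)-W_{\rm rot}\to0$.

Both are proved in Appendix C. So the rotation model is accurate for centered, incoherent data. It nevertheless underestimates the worst case by at least $q^2\beta^2\gamma$, which is positive at every interior point. The gap can be large: at $\alpha=\beta=1/2$, rotations give $35/128$ and permutations give $1/2$.

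### 2.4 Forgetting under a Fixed Window

In image benchmarks the window is often a fixed central square. Let $W_S$ be the worst case over arbitrary data when $S$ is fixed and only its permutation is random.

**Proposition 7.** If $m\le8d$, then $W_S=2\min\{1,d/m\}+O(m^{-1/2})$. If $d/m\to0$, then $W_S\to1/16$.

The proof is in Appendix B. The data can now concentrate on the window, so the relevant overparameterization is $m/d$. Parameters outside the window give no worst-case protection.

## 3 Discussion

Evron et al. (2022) describe worst-case forgetting for deterministic tasks with a common solution through principal angles, and Lin et al. (2023) treat Gaussian features. Later work studies random task *orderings* (Evron et al., 2025) and regularization in high dimensions (Karpel et al., 2026). We know of no earlier determination of the worst case under random feature permutations.

**Geometric interpretation and comparison to Goldfarb et al. (2024).** For a single example, the normalized forgetting is $b^2(1-b)^2$ with $b=1-\langle w,\Pi w\rangle$. Under rotations, $b$ concentrates at $\alpha$. Permutations differ in two ways.

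First, they fix $\mathbf 1$. A binary image with a fraction $s$ of white pixels has $b\approx\alpha(1-s)$. A full shuffle of a half-white image therefore produces a task of *intermediate* similarity, which explains the plateau.

Second, they move a feature entirely or not at all. If $w$ is spread evenly over three features and $\alpha$ is small, then $b=1/3$ with probability about $3\alpha$. This explains the onset $4\alpha/27$.

**Comparison to Goldfarb & Hand (2023).** These authors report a simulation in which permutations and rotations behave alike. Their data distribution is rotation invariant, so this is in keeping with Corollary 6. They also remark that permutations fail to spread out coordinate subspaces, and give this as a reason to analyze rotations. Our proof shows that those subspaces are asymptotically extremal when $p\le8d$.

**Related ideas in random matrix theory.** It is known that permutation invariance leaves a dependence on diagonal entries (Male, 2011; Au et al., 2018). It is also known that incoherent matrices combined with signed permutations can imitate Haar matrices (Anderson & Farrell, 2014). Haikin et al. (2018) prove lower bounds on the first four trace moments of Bernoulli subsets of unit-norm frames. Appendix C involves similar moments, but we need upper bounds in a worst direction, with unequal norms. Replacing a distribution by a two-point one, as in Appendix D, is a classical device (Karlin & Studden, 1966).

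### 3.1 Limitations and Future Work

For *uncentered* data we have not determined the worst case when $7/8<\beta<1$, or when $\beta=1$ and $\alpha<1/3$. There we have only the upper bound of Theorem 3(b) and the lower bound $W\ge W_0$.

Our results concern the training loss of a linear model on two tasks, and we report no experiments. The extremal task may depend on $\alpha$, so the plateau does not conflict with peaks observed on a particular dataset.

## Appendix A: Averaging over the Permutation

Fix the window $S$, and let $F_S$ be the expectation defining $F(P,w)$, conditional on $S$. Put
$$h=\mathbf 1_S/\sqrt m,\quad H=\operatorname{diag}(\mathbf 1_S)-hh^\top,\quad K=HPH,\quad x=Hw,\quad B=PHP.$$
Thus $H$ projects onto the zero-sum vectors supported in $S$. When convenient, we regard $H$, $K$ and $x$ as living on $\mathbb R^S\cong\mathbb R^m$. Then
$$0\preceq K\preceq I,\qquad K\mathbf 1=0,\qquad x\perp\mathbf 1,\qquad \langle x,K^jx\rangle=\langle w,B^{j+1}w\rangle.$$
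Let $\kappa\in\mathbb R^m$ be the diagonal of $K$, and set
$$g=\frac{\operatorname{tr}K}m,\qquad\lambda=\frac{\kappa-g\mathbf 1}{\sqrt m},\qquad\omega=\frac1m\sum_{i\ne j}K_{ij}^2.$$

**Lemma 8.** For every task, centered or not,
$$\begin{aligned}F_S={}&\langle x,K((1-g)I-K)^2x\rangle+g\|Kx\|^2+\|\lambda\|^2\sum_i\kappa_ix_i^2-2\langle\lambda,x\rangle\langle\lambda,Kx\rangle\\&+\|x\|^2\Big(\tfrac1m\operatorname{tr}K(I-K)^2+g\omega\Big)+O\big(\|x\|^2/\sqrt m\big).\end{aligned}$$

*Proof.* Since $I-\Pi=H(I-\Pi)H$, we have $P\Pi^\top P(I-\Pi)w=Pv$, where
$$v=(I-\Pi)x-(I-\Pi^\top)K(I-\Pi)x=Hv.$$
Hence $F_S=\mathbb E\langle v,Kv\rangle$. By homogeneity assume $\|x\|=1$. Also assume $m\ge4$, since otherwise the claim is trivial.

Write $\Pi e_i=e_{\pi(i)}$ and split $v=v^0+\dots+v^4$, with
$$v^0=((1-g)I-K)x,\qquad v^1=-(I-K)\Pi x,\qquad v^2_k=(Kx)_{\pi(k)},$$
$$v^3_k=-(\kappa_{\pi(k)}-g)x_k,\qquad v^4_k=-\sum_{l\ne k}K_{\pi(k)\pi(l)}x_l.$$
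We compute all $\Gamma_{ab}=\mathbb E\langle v^a,Kv^b\rangle$.

*Terms with $v^0$.* The vectors $v^1,v^2,v^3$ have mean zero, and $\mathbb Ev^4=-gx/(m-1)$. So $\Gamma_{0b}=O(1/m)$ for $b\ge1$, and $\Gamma_{00}$ is the first term in the lemma.

*Two identities.* Let $m'=(m-1)(m-2)$. For any vector $a\perp\mathbf 1$ and any vector $b$,
$$\mathbb E[a_{\pi(i)}b_{\pi(k)}]=\frac{\langle a,b\rangle H_{ik}}{m-1},\qquad\mathbb E[a_{\pi(i)}v^4_k]=\frac{\langle a,\kappa\rangle(x_i-2H_{ik}x_k)}{m'}.\tag{1}$$
The first is immediate. For the second, fix $k\ne l$ and consider $\mathbb E[a_{\pi(i)}K_{\pi(k)\pi(l)}]$. Because $K\mathbf 1=0$, it equals $-\langle a,\kappa\rangle/(m(m-1))$ for $i\in\{k,l\}$. It is constant over the other $i$, and it sums to zero over all $i$. It therefore equals $-\langle a,\kappa\rangle(H_{ik}+H_{il})/m'$. Multiplying by $-x_l$ and summing over $l\ne k$ proves (1).

*Terms computed from (1).* Let $M=K(I-K)$, whose columns are orthogonal to $\mathbf 1$. Note that $\langle v^1,Kv^b\rangle=-\sum_{j,k}x_jM_{\pi(j)k}v^b_k$. Then (1) gives
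$$\Gamma_{11}=\frac{\operatorname{tr}K(I-K)^2}{m-1},\qquad\Gamma_{22}=\frac{mg\|Kx\|^2}{m-1},\qquad\Gamma_{23}=-\frac{m\langle\lambda,x\rangle\langle\lambda,Kx\rangle}{m-1},$$
$$\Gamma_{33}=\frac{m\|\lambda\|^2}{m-1}\Big(\sum_i\kappa_ix_i^2-\frac{\langle x,Kx\rangle}m\Big),\qquad\Gamma_{12}=-\frac{\langle x,MKx\rangle}{m-1},\qquad\Gamma_{13}=\frac{\sum_kx_k^2(M\kappa)_k}{m-1},$$
and $\Gamma_{a4}=2\Gamma_{a3}/(m-2)$ for $a=1,2,3$. Since $\|\kappa\|\le\sqrt m$ and $\|\lambda\|\le1$, the terms $\Gamma_{12},\Gamma_{13},\Gamma_{14},\Gamma_{24},\Gamma_{34}$ are all $O(m^{-1/2})$.

*The term $\Gamma_{44}$.* For $i\ne j$ and $k\ne l$, the expectation $\mathbb E[K_{\pi(i)\pi(j)}K_{\pi(k)\pi(l)}]$ depends only on $N=\delta_{ik}+\delta_{il}+\delta_{jk}+\delta_{jl}$. Call it $\vartheta_N$. With $(m)_r$ the falling factorial, $K\mathbf 1=0$ gives
$$\vartheta_2=\frac\omega{m-1},\qquad\vartheta_1=\frac{\|\kappa\|^2-m\omega}{(m)_3},\qquad 2(m)_2\vartheta_2+4(m)_3\vartheta_1+(m)_4\vartheta_0=(mg)^2.$$
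Hence $\vartheta_0,\vartheta_1=O(m^{-2})$. Now write
$$\vartheta_N=\vartheta_0+(\vartheta_1-\vartheta_0)N+(\vartheta_2-2\vartheta_1+\vartheta_0)1_{\{N=2\}}.$$
Since $x\perp\mathbf 1$, summing $x_jx_l$ over $j\ne i$, $l\ne k$ against $1$, or against any of the four deltas, gives $O(1)$. Therefore
$$\mathbb E[v^4_iv^4_k]=\vartheta_2\big(\delta_{ik}(1-2x_i^2)+x_ix_k\big)+O(m^{-2}).$$
As $\sum_{i,k}|K_{ik}|\le m\|K\|_F\le m^{3/2}$, we get $\Gamma_{44}=g\omega+O(m^{-1/2})$. Adding all the terms proves the lemma. ∎

## Appendix B: Arbitrary Data

We first bound the formula in Lemma 8. We have
$$\|\lambda\|^2+\omega=\tfrac1m\operatorname{tr}K^2-g^2,\qquad\tfrac1m\operatorname{tr}K(I-K)^2\le g-\tfrac1m\operatorname{tr}K^2.$$
So its third and fifth terms together are at most $g(1-g)\|x\|^2$. Its fourth term is at most $\frac12\langle\lambda,(I-K)x\rangle^2\le\frac12g(1-g)\|(I-K)x\|^2$. Consequently,
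$$F_S\le\langle x,\chi_g(K)x\rangle+O(\|x\|^2/\sqrt m)=\langle w,B\chi_g(B)w\rangle+O(\|x\|^2/\sqrt m),\tag{2}$$
where
$$\chi_g(b)=b(1-g-b)^2+gb^2+g(1-g)\big(1+\tfrac12(1-b)^2\big)=2g-(1-b)\,r_g(b),$$
$$r_g(b)=b^2-\big(1-\tfrac72g+\tfrac12g^2\big)b+\tfrac12g+\tfrac32g^2.$$
For $b\in[0,1]$, the function $r_g(b)$ increases in $g\in[0,1]$. Moreover $r_0(b)=-b(1-b)$, and $r_{1/8}(b)=b^2-\frac{73}{128}b+\frac{11}{128}$ has negative discriminant. Thus, on $[0,1]$,
$$b\chi_g(b)\le2gb+b^2(1-b)^2\ \text{ for all }g,\qquad b\chi_g(b)\le2gb\ \text{ for }g\ge\tfrac18.\tag{3}$$

*Proof of Theorem 3.* **Upper bounds.** We have $\|x\|^2\le\sum_{i\in S}w_i^2$ and $g=\frac1m\sum_{j\in S}\ell_j+O(1/m)$. The variance of a sample mean gives $\mathbb E[\,|g-\gamma|\mid i\in S]=O(m^{-1/2})$. Since $\chi_g$ is Lipschitz in $g$, averaging (2) over $S$ yields
$$F\le\mathbb E\langle w,B\chi_\gamma(B)w\rangle+O(\alpha/\sqrt m),\qquad\alpha/\sqrt m\le p^{-1/2}.$$
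The spectral measure of $B$ at $w$, averaged over $S$, is a probability measure on $[0,1]$ with mean $\mathbb E\|x\|^2\le\alpha$. The function $\Psi$ is concave and nondecreasing, and $\Psi(b)\ge b^2(1-b)^2$. All the upper bounds now follow from (3) and Jensen's inequality.

**Lower bound in (a) and (b).** Let $P$ project onto the first $d$ coordinates and let $w=e_1$. If $\pi(1)=1$, there is no forgetting. Otherwise
$$P\Pi^\top P(I-\Pi)e_1=1_{\{\pi^{-1}(1)\le d\}}e_{\pi^{-1}(1)}-1_{\{\pi(1)\le d\}}e_1.$$
Hence $F=2\frac{m-1}p\cdot\frac{d-1}{p-1}=2\alpha\gamma-O(1/p)$.

**Lower bound in (c).** Take $T\subset[p]$ with $|T|\to\infty$ and $|T|/p\to\max\{0,1-\frac1{2\alpha}\}$. Let $w=\mathbf 1_T/\sqrt{|T|}$, and let $P$ be $ww^\top$ plus the projection onto $d-1$ coordinates outside $T$. Then $\|Bw-bw\|^2\le d/m\to0$, where
$$b=\|Hw\|^2=\frac{|S\cap T|}{|T|}\Big(1-\frac{|S\cap T|}m\Big)\to\min\{\alpha,\tfrac12\}\quad\text{in probability}.$$
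Since $\|\lambda\|^2\le g\le d/m$, Lemma 8 gives $F_S=\|B(I-B)w\|^2+o(1)=b^2(1-b)^2+o(1)$, uniformly in $S$. Thus $F\to\Psi(\alpha)$. ∎

*Proof of Proposition 7.* Always $g\le\min\{1,d/m\}$. Suppose $m\le8d$. If $g\ge1/8$, then (3) bounds $b\chi_g(b)$ by $2g$. Otherwise it gives the bound $b/4+b^2(1-b)^2\le1/4\le2\min\{1,d/m\}$. With (2), this proves the upper bound. For the lower bound, take a coordinate projection with $\min\{d,m\}$ of its coordinates in $S$, and let $w$ be one of those coordinate vectors. As above, $F_S=2(\min\{d,m\}-1)/m$.

If $d/m\to0$, then (2) and (3) give $W_S\le1/16+o(1)$. The construction for (c), with $T\subset S$ and $|T|=\lfloor m/2\rfloor$, has $b\to1/2$ and attains this limit. ∎

## Appendix C: Averaging over the Window

*Proof of Proposition 5.* Here $P\mathbf 1=0$, so $w\perp\mathbf 1$. We write $\approx$ when the expected absolute error, or the expected norm of the error, is $O(p^{-1/2})$. Constants may depend on $\alpha_0$. Let $s=\mathbf 1_S$, and put
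$$B_0=P\operatorname{diag}(s)P,\qquad\lambda'_i=s_i(\ell_i-\gamma)/\sqrt m,\qquad\varphi(b)=b^2(\beta-b)^2+\gamma b^3.$$

**Step 1: a polynomial in $s$.** We have $g\approx\gamma$, and $\kappa_i=\ell_i+O(m^{-1/2})$ uniformly over $i\in S$. Hence $\lambda\approx\lambda'$. Also $\mathbb E\langle h,w\rangle^2\le1/p$, so $x\approx\operatorname{diag}(s)w$.

Since $B=B_0-(Ph)(Ph)^\top$, we get
$$Bw\approx B_0w,\qquad B^2w\approx B_0^2w-\langle h,B_0w\rangle Ph,\qquad \operatorname{tr}K^j=\operatorname{tr}B^j=\operatorname{tr}B_0^j+O(1)\quad(j=1,2,3).$$
The first two terms of Lemma 8 are $\approx\langle w,\varphi(B)w\rangle$, and $\langle\lambda,Kx\rangle=\langle\lambda,Bw\rangle$. Therefore
$$F_S\approx\langle w,\varphi(B_0)w\rangle+\big[(2\beta-\gamma+\zeta_3)\zeta_1^2-2\zeta_1\zeta_2-2\zeta_4\zeta_5\big]+\sum_is_iw_i^2(\zeta_6\ell_i+\zeta_7),\tag{4}$$
where, with $h=s/\sqrt m$,
$$\zeta_1=\langle h,B_0w\rangle,\quad\zeta_2=\langle h,B_0^2w\rangle,\quad\zeta_3=\langle h,Ph\rangle,\quad\zeta_4=\langle\lambda',w\rangle,\quad\zeta_5=\langle\lambda',B_0w\rangle,$$
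$$\zeta_6=\|\lambda'\|^2,\qquad\zeta_7=\frac1m\Big(\operatorname{tr}B_0(I-B_0)^2+\gamma\sum_{i\ne j}s_is_jP_{ij}^2\Big).$$

**Step 2: independent coordinates.** With $m$ held fixed, the right side of (4) is a polynomial in $s$ of degree at most $6$, and it is $O(1)$ on $\{0,1\}^p$. Let $C_j$ be the sum of its multilinear coefficients of degree $j$. Its mean under independent Bernoulli($a$) coordinates is $\sum_jC_ja^j$. This is $O(1)$ for all $a\in[0,1]$, so each $C_j=O(1)$.

Its mean under a uniform window is $\sum_jC_j(m)_j/(p)_j=\sum_jC_j\alpha^j+O(1/p)$. We may therefore take the $s_i$ to be independent Bernoulli($\alpha$) variables.

Write $s_i=\alpha+\xi_i$, so that $\xi_i^2=q+t\xi_i$. With $M_i=Pe_ie_i^\top P$, we have $M_i^2=\ell_iM_i$ and $B_0=\alpha P+\sum_i\xi_iM_i$. Also $Ps=P\xi$.

**Step 3: the first term of (4).** Expanding in the orthogonal functions $1,\xi_i,\xi_i\xi_j$ gives
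$$B_0(\beta I-B_0)w=\alpha P\big(\rho(I-L)-\gamma I\big)w+\sum_i\xi_i\big(t(1-\ell_i)-\gamma\big)w_iPe_i-\sum_{i<j}\xi_i\xi_jP_{ij}P(w_je_i+w_ie_j).$$
In the first and third parts we use $\|Pv\|^2=\|v\|^2-\|Qv\|^2$. Together with $Qw=0$ and $\sum_{j\ne i}P_{ij}^2=\ell_i(1-\ell_i)$, this yields
$$\mathbb E\|B_0(\beta I-B_0)w\|^2=\sum_iw_i^2\Big[\alpha^2\big(\rho(1-\ell_i)-\gamma\big)^2+q\ell_i\big(t(1-\ell_i)-\gamma\big)^2+q^2\ell_i(1-\ell_i)\Big]-q^2\Delta.$$
Also $\mathbb E\langle w,B_0^3w\rangle=\sum_iw_i^2(\alpha^3+3\alpha q\ell_i+qt\ell_i^2)$. Collecting powers of $\gamma$,
$$\mathbb E\langle w,\varphi(B_0)w\rangle=\alpha\sum_iw_i^2\big(f(\ell_i)-\beta\gamma\ell_i\big)-q^2\Delta.\tag{5}$$

**Step 4: the remaining terms.** By the Efron–Stein inequality (Efron & Stein, 1981), the variance of a function of independent bits is at most the expected sum of its squared changes under single flips. Flipping $s_i$ changes

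- $\zeta_1$ by $O\big(|(B_0w)_i|+|w_i|(1+|(Ps)_i|)\big)/\sqrt m$;
- $\zeta_3$ by $O(1+|(Ps)_i|)/m$;
- $\zeta_4$ by $O(|w_i|)/\sqrt m$;
- $\zeta_6$ and $\zeta_7$ by $O(1/m)$.

Since $\mathbb E(Ps)_i^2=q\ell_i\le1$, these five variables have variance $O(1/p)$. All the $\zeta_j$ are bounded, and (4) is affine in $\zeta_2,\zeta_5$. So we may replace every $\zeta_j$ by its mean.

Let $\theta=\frac1p\sum_j\ell_j(1-\ell_j)$. Using $Ps=P\xi$, $\mathbb E\xi_i^2=q$, $\mathbb E\xi_i^3=qt$ and $w\perp\mathbf 1$, we find
$$\mathbb E\zeta_1=\rho\sqrt\alpha\,\mu_1,\qquad\mathbb E\zeta_2=\rho\sqrt\alpha\,(2\alpha\mu_1+t\mu_2),\qquad\mathbb E\zeta_3=\rho\gamma,\qquad\mathbb E\zeta_4=\sqrt\alpha\,\mu_1,$$
$$\mathbb E\zeta_5=\sqrt\alpha\,\big(\alpha\mu_1+\rho(\mu_2-\gamma\mu_1)\big),\qquad\mathbb E\zeta_6=\beta\gamma-\theta,\qquad\mathbb E\zeta_7=\frac1p\sum_j\ell_j(1-\ell_j)c(\ell_j).$$
The last equality uses $\mathbb E\operatorname{tr}B_0(I-B_0)^2=q\sum_j\ell_j(1-\ell_j)(\rho-t\ell_j)$.

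With these values, the bracket in (4) equals $\alpha R$. The last sum in (4) combines with (5) to give $\alpha\sum_iw_i^2G(\ell_i)-q^2\Delta$. ∎

*Proof of Corollary 6.* From the definitions,
$$\Phi(\gamma,\gamma)=2\gamma+\beta\big[\alpha\rho^2-\gamma(9\alpha-12\alpha^2+4\alpha^3)-\gamma^2(6-19\alpha+16\alpha^2-4\alpha^3)\big].$$
Expanding in $\gamma$ gives the identity.

Under the stated hypothesis, $G(\ell_i)=\Phi(\gamma,\gamma)+o(1)$ uniformly in $i$. Also $\mu_1=p^{-1/2}\sum_i(\ell_i-\gamma)w_i\to0$, so $R\to0$. Finally, $QLw=Q(L-\gamma I)w\to0$ and $\|Q(w_je_i+w_ie_j)\|^2=(\beta+o(1))(w_i^2+w_j^2)$, so $\Delta=\beta^2\gamma+o(1)$. Now apply Proposition 5. ∎

## Appendix D: The Worst Centered Task

The term $R$ in Proposition 5 can be positive. We first show that it never raises the maximum, and then construct near-extremal tasks.

### D.1 The moment inequality

**Lemma 9.** Let $0<\gamma\le1/8$ and $0<\alpha\le1$. Every centered task satisfies $\sum_iw_i^2G(\ell_i)+R\le\Phi^*$.

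*Proof.* **Step 1: two-point distributions.** Let $Z$ be the leverage of a uniformly random feature, so $\mathbb EZ=\gamma$. Write $\theta=\mathbb EZ(1-Z)=\beta\gamma u$ with $u\in[0,1]$. Put $z_+=\gamma u$ and $z_-=1-\beta u$. Expanding the squares gives
$$D_+:=\mathbb E(1-Z)(Z-z_+)^2=\mathbb EZ^2(1-Z)-\theta z_+,$$
$$D_-:=\mathbb EZ(Z-z_-)^2=\theta z_--\mathbb EZ^2(1-Z).$$
Hence $D_++D_-=\theta(1-u)$. Since $\Phi(\ell,z_\pm)=f(\ell)+\theta(c(z_\pm)-\ell)$, we have
$$G(\ell)=\Phi(\ell,z_+)-\rho tD_+=\Phi(\ell,z_-)+\rho tD_-.\tag{6}$$

**Step 2: bounding $R$.** For any $r$ with $a_0+a_1(r-1)>0$, completing the square gives
$$R\le\frac{a_1^2(\mu_2-r\mu_1)^2}{2(a_0+a_1(r-1))}.$$

If $\alpha\le1/2$, take $r=1+z_+$. Since $w\perp\mathbf 1$, we have $\mu_2-r\mu_1=p^{-1/2}\sum_iw_i(\ell_i-1)(\ell_i-z_+)$. By Cauchy–Schwarz, its square is at most $D_+\sum_iw_i^2(1-\ell_i)$.

If $\alpha>1/2$, take $r=z_-$. Then $(\mu_2-r\mu_1)^2\le D_-\sum_iw_i^2\ell_i$. Moreover $0\le a_1\le\rho$ and $a_0+a_1(r-1)\ge1-\rho\gamma-\rho\beta=\alpha$.

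In both cases $R\le D\sum_iw_i^2\varepsilon(\ell_i)$, where
$$(D,\varepsilon(\ell))=\Big(D_+,\ \frac{a_1^2(1-\ell)}{2(a_0+a_1z_+)}\Big)\ \text{ if }\alpha\le\tfrac12,\qquad(D,\varepsilon(\ell))=\Big(D_-,\ \frac{\rho^2\ell}{2\alpha}\Big)\ \text{ if }\alpha>\tfrac12.$$
It now suffices to prove $V:=G(\ell)+\varepsilon(\ell)D\le\Phi^*$ for each $\ell\in[0,1]$.

**Step 3: reductions.** Fix $\ell$. Write $k=1-\ell$, $\varepsilon=\varepsilon(\ell)$ and $\bar c=c(\gamma)=\rho^2+\gamma(1-2\rho^2)$. If $\varepsilon\le\rho|t|$, then (6) finishes the proof. So assume $\varepsilon>\rho|t|$.

Let $\varepsilon'=\varepsilon-\beta\rho t$ if $\alpha\le1/2$, and $\varepsilon'=\varepsilon$ otherwise. Then $\varepsilon'>0$. From (6) and $D\le\theta(1-u)$,
$$V\le f(\ell)+\beta\gamma u\big(\bar c-\ell+\varepsilon'(1-u)\big).$$
There are three possibilities.

- (i) If $u\varepsilon'\le\bar c-\ell$, then $V\le\Phi(\ell,\gamma)$.
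- (ii) If $\varepsilon'\le\ell-\bar c$, then $V\le f(\ell)=\Phi(\ell,0)$.
- (iii) Otherwise, $\bar c>\ell-\varepsilon'$ and $V\le f(\ell)+\beta\gamma\varepsilon'$.

To treat (iii) when $t^2\le q$, put $\eta=\ell k^2t^2/q\le\ell$. Then $k+\eta\le1$, so
$$\Phi^*\ge(1-k-\eta)\Phi(1,0)+(k+\eta)\Phi(0,\gamma)=2\gamma+(k+\eta)(A+\beta\gamma\bar c).$$
On the other hand, $f(\ell)=2\gamma+kA+\eta\alpha\rho^2-3\gamma\rho t\ell k$, and $A\ge\alpha\rho^2-\frac73\gamma$. Thus, if $t^2\le q$ and $k>0$, possibility (iii) is settled once we show
$$\beta\Big(\bar c-\frac{\varepsilon'}k\Big)\ge\ell\Big(\frac{7kt^2}{3q}-3\rho t\Big).\tag{7}$$
Below we use $\beta\ge7/8$ and $1-\alpha/16\le a_0\le1$.

**Case $\alpha\le1/3$.** We show that (i) holds. Let $\ell_0$ solve $\varepsilon(\ell_0)=\rho t$, so that $\ell\in[0,\ell_0]$. Both sides of (i) are affine in $\ell$, so it is enough to check the two endpoints.

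The functions $a_1$ and $a_1^2/\rho$ are convex in $\rho\in[2/3,1]$. The tangent of the first at $\rho=1$ and the chord of the second give
$$a_1\ge2-5\alpha,\qquad a_1^2\le\rho(4-9\alpha).$$

*At $0$.* Since $z_+\le1/8$,
$$(1-z_+)(a_0+a_1z_+)\ge a_0+z_+\big(\tfrac78(2-5\alpha)-1\big)\ge1-\tfrac{\alpha}{16}-\tfrac{35\alpha}{64}\ge1-\tfrac34\alpha.$$
Also $4-9\alpha\le(4-6\alpha)(1-\frac34\alpha)$ and $\rho+t=2-3\alpha$. Hence $\varepsilon(0)\le\rho(\rho+t)(1-\gamma u)$. Using $t\le\rho$,
$$u\varepsilon'(0)\le u\big[\rho^2(1-\gamma u)+\rho t\gamma(1-u)\big]\le\rho^2u(1+\gamma-2\gamma u)\le\beta\rho^2\le\bar c.$$

*At $\ell_0$.* Here $\varepsilon'=\gamma\rho t$, so it suffices to show $1-\ell_0\ge1-\bar c+\gamma\rho t$. We have
$$1-\ell_0\ge\frac{2a_0t}{4-9\alpha}\ge\frac{2-33\alpha/8}{4-9\alpha},$$
$$1-\bar c+\gamma\rho t=1-\rho^2+\gamma(4\rho^2-\rho-1)\le\tfrac14+\tfrac98\alpha-\tfrac12\alpha^2.$$
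For $\alpha\le1/3$, the last expression times $4-9\alpha$ is at most $1+\frac94\alpha-\frac{85}8\alpha^2$. It remains to note that $85\alpha^2-51\alpha+8>0$, since its discriminant is negative.

**Case $1/3\le\alpha\le1/2$.** Here $0\le t\le1/3$, $q\ge2/9\ge t^2$ and $\rho t\le2/9$. Also $k>0$, because $\varepsilon>0$. We have
$$\frac\varepsilon k\le\tfrac{16}{31}\rho^2(1+\rho t)^2\le\tfrac{16}{31}\rho^2\big(1+\tfrac{20}9\rho t\big)\le\tfrac{16}{31}(\rho^2+\rho t),$$
so $\varepsilon'/k\le\frac{16}{31}\rho^2$. As $\bar c\ge\rho^2\ge\frac14$, the left side of (7) is at least $\frac78\cdot\frac{15}{31}\cdot\frac14>\frac1{10}$. The right side is at most $t\ell(\frac72k-\frac32)=t\ell(2-\frac72\ell)\le\frac2{21}$. So (7) holds.

**Case $\alpha>1/2$.** Assume (iii). Put $\tau=|t|$ and
$$\sigma=\frac{\rho^2}{2\alpha}=\frac{(1-\tau)^2}{4(1+\tau)}\le\frac14,$$
so that $\varepsilon'=\sigma\ell$. From $(1-\sigma)\ell<\bar c\le\frac18+\frac34\rho^2\le\frac5{16}$ we get $\ell<5/12$.

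The assumption $\varepsilon>\rho\tau$ now gives $\tau(1+\tau)/(1-\tau)<5/24$, so $\tau<1/6$. In particular $t^2\le q$ and $\sigma\le\frac14(1-\frac{12}5\tau)$. The left side of (7) is at least
$$\tfrac78\ell\big(1-\tfrac{19}7\sigma\big)\ge\ell\big(\tfrac9{32}+\tfrac{57}{40}\tau\big).$$
The right side is at most
$$\ell\Big(\frac{28\tau^2}{3(1-\tau^2)}+\tfrac32\tau(1-\tau)\Big)\le\ell\tau\big(\tfrac32+\tfrac{81}{10}\tau\big)\le\tfrac{57}{20}\ell\tau.$$
Since $\frac{57}{40}\tau<\frac9{32}$, inequality (7) holds. ∎

### D.2 Proof of Theorem 4

We always have $F\le\mathbb E\|(I-\Pi)w\|^2\le4m/p$, so assume $\alpha>0$.

**Upper bound.** When $d/p\le1/8$, apply Proposition 5, Lemma 9 and $\Delta\ge0$. When $d/p\ge1/8$, apply Theorem 3(a) and $2\gamma=\Phi(1,0)\le\Phi^*$. Since $\Phi^*$ is continuous in $(\alpha,\gamma)$, we obtain $\limsup W_0\le\alpha\Phi^*$.

**Lower bound for $\beta>0$.** Fix $\ell,z\in[0,1]$ and an even integer $N$. We build $P$ as the direct sum of a small block that carries $w$ and a large block that sets the distribution of leverage scores.

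*The small block.* Take $N$ disjoint groups of coordinates. Group $a$ consists of a hub $e_a$ and $N$ spokes $e_{a,1},\dots,e_{a,N}$. Put
$$n_a=\sqrt{1-\ell}\,e_a-\sqrt{\ell/N}\sum_je_{a,j}.$$
Let $o_a$ be the normalized component of the group's all-ones vector orthogonal to $n_a$. Define
$$v=\frac1{\sqrt N}\sum_a(-1)^an_a,\qquad v'=\frac1{\sqrt N}\sum_ao_a,\qquad w=\frac1{\sqrt N}\sum_a(-1)^ae_a,$$
$$P_0=I-\sum_an_an_a^\top+vv^\top-v'v'^\top.$$
Then $P_0$ is an orthogonal projection with $P_0w=w$. It annihilates $\sum_an_a$ and $v'$, and hence also $\mathbf 1$.

The entries of $vv^\top$ and $v'v'^\top$ are $O(1/N)$. So all hubs have the same leverage $\ell+O(1/N)$, each spoke has leverage $1-O(1/N)$, and the entries between distinct hubs are $O(1/N)$.

It follows that $QLw=0$. In the sum defining $\Delta$, pairs of spokes contribute zero and pairs of hubs contribute $O(1/N)$ in total. A hub $i$ and a spoke $j$ contribute $P_{ij}^2w_i^2(1-\ell_j)$, and these terms also sum to $O(1/N)$. Thus $\Delta=O(1/N)$.

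*The large block.* Define a distribution $\nu$ of mean $\gamma$ as follows. If $z\le\gamma$, put mass $\beta/(1-z)$ at $z$ and the rest at $1$. If $z>\gamma$, put mass $\gamma/z$ at $z$ and the rest at $0$.

For $0\le r<M$, order the nonconstant real Fourier vectors of $\mathbb R^M$ by frequency and project onto the first $r$. This projection is centered, and all its leverage scores are $r/M+O(1/M)$.

Split the remaining coordinates in the proportions given by $\nu$, and place such a projection on each part. Because $d\to\infty$ and $\beta>0$, we can choose the ranks so that $P$ has rank exactly $d$ and its empirical leverage distribution tends to $\nu$.

*Conclusion.* With this choice, $G(\cdot)\to\Phi(\cdot,z)$ uniformly. Also $|\mu_1|\le\sqrt{N/p}\to0$, so $R\to0$. Proposition 5 gives
$$\liminf W_0\ge\alpha\Phi(\ell,z)-O(1/N).$$
Now let $N\to\infty$ and maximize over $\ell$ and $z$.

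**The range $\beta\le7/8$, including $\beta=0$.** For $0<\beta<7/8$, the lower bound just proved and Theorem 3(a) give $\Phi^*\le2\gamma$, so $\Phi^*=2\gamma$. By continuity this also holds at $\beta=0$ and $\beta=7/8$.

It remains to prove the lower bound at $\beta=0$. Take the Fourier projection of rank $d$ on $\mathbb R^p$. Its diagonal tends uniformly to $1$, so its off-diagonal entries tend uniformly to $0$. Corollary 6 then gives $F\to2\alpha=\alpha\Phi^*$. ∎
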